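\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\emph{Proof.}\ }{\hfill\rule{8pt}{8pt}\medskip}

\begin{document}

\title{Near-Optimal Scheduling of Peer-to-Peer File Dissemination with Arbitrary Upload Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server disseminates a file of $M$ parts to $N$ peers, who may pass on any
part they have received. In the uplink-sharing model of Mundinger, Weber and
Weiss, upload capacities are the only constraint. Those authors showed that
with equal capacities the minimal makespan is $M+\lfloor\log_2N\rfloor$ rounds.
We extend this result, up to an additive error, to arbitrary upload capacities
and all $M$ and $N$. Taking a round to be $1/M$ of the fluid limit makespan, we
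show that the optimal centralized schedule takes between $M+\lambda-5/2$ and
$M+\lambda+O(1+\sqrt{\lambda})$ rounds. Here $\lambda$ is an explicit function
of the capacities, equal to $\log_2(N+1)$ when they are all the same. The
square root is necessary for certain capacities when $M$ is large enough. We
also show that $M+\log_2N+O(1)$ rounds always suffice, so equal capacities are
the worst case up to a constant number of rounds. For rational capacities, a
schedule within a factor $1+O(M^{-1/2})$ of optimal can be computed in time
polynomial in $M$ and the input size. All implied constants are absolute.
\end{abstract}

\section{Introduction}\label{s:intro}

Suppose that a file, cut into $M$ parts of equal size, is held by a server and
wanted by $N$ peers. Any node can upload to any other at a rate limited by its
own upload capacity, and a peer can upload a part once it has received all of
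that part. The problem is to find the minimal \emph{makespan} $T^*$, the least
time in which every peer can obtain the whole file.

\subsection{P2P file dissemination background and related work}

Mundinger, Weber and Weiss~\cite{mww} introduced this \emph{uplink-sharing
model} as a benchmark for peer-to-peer (P2P) systems such as BitTorrent. They
found formulas in two situations. When the file is infinitely divisible, they
gave the minimal makespan $T_F$ for all capacities. When $M$ is finite and all
capacities are equal, their main theorem says that
\begin{equation}\label{e:mww}
T^*=T_F\left(1+\frac{\lfloor\log_2N\rfloor}{M}\right).
\end{equation}
For finite $M$ and general capacities they gave a mixed integer program of
exponential size. They also remarked, without proof, that the fluid solution
appears to be accurate when $M$ is much larger than $\log N$.

Kumar and Ross~\cite{kr} solved the fluid problem with download constraints.
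Goetzmann, Harks and Klimm~\cite{ghk} studied indivisible parts under both
upload and download constraints, obtaining an exact algorithm for equal
capacities, and hardness results and constant-factor approximations for unequal
ones. Erlebach et al.~\cite{eggt} continued this work for a single part. We
keep to the original model, in which downloads are unconstrained.

The work closest to ours concerns live streaming, where the objective is the
delay of individual parts. Liu~\cite{liu} gave delay bounds for equal
capacities and for several heterogeneous scenarios. Mathieu~\cite{mathieu}
showed that a stream of indivisible parts can be sustained at the fluid rate
with a delay of at most $2(N-1)$ upload times of the slowest contributing peer.
He showed that the largest delay can really be linear in $N$, and gave better
bounds under conditions involving spare capacity.\medskip

In this paper we treat all $M$, all $N$ and all upload capacities, with no
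assumption of spare capacity. We prove that
\begin{equation}\label{e:main}
T_F\left(1+\frac{\lambda-5/2}{M}\right)\;\le\;T^*\;\le\;
T_F\left(1+\frac{\min\{\lambda+24\sqrt\lambda+300,\ \log_2N+115\}}{M}\right),
\end{equation}
where $\lambda$ is given by the formula \eqref{e:lambda} below. In particular,
the remark in~\cite{mww} is correct for a single server, uniformly in the
capacities. By \eqref{e:mww}, the term $\log_2N$ cannot be reduced by more than
a constant. We also prove that $\sqrt\lambda$ cannot be replaced by a function
of $\lambda$ of smaller order. The numerical constants have not been optimized.

\subsection{Scheduling background and related work}

With equal capacities the problem reduces to broadcasting in the simultaneous
send/receive model, for which the optimal number of rounds was found by Kwon
and Chwa~\cite{kc} and by Bar-Noy, Kipnis and Schieber~\cite{bks}. These
schedules, like that of~\cite{mww}, rely on all uploads being synchronized.
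With unequal capacities and large $M$, nodes cannot in general afford to wait
for one another, because a small loss on each part accumulates without bound.

For $M=1$ and unequal capacities, Khuller and Kim~\cite{kk} proved that the
problem is NP-hard. They also analysed the fastest-node-first rule and gave an
approximation scheme. The quantity $\lambda$ has its origin in this case.
Liu~\cite{liu} used the sum of the reciprocals of the cumulative capacities as
a lower bound on the time needed for one part. Mathieu~\cite{mathieu} proved an
upper bound of twice this sum plus an additive term, and conjectured that $2$
can be replaced by $1/\ln2$. Our $\lambda$ is an integral version of that sum,
multiplied by $1/\ln2$. Lemma~\ref{lem:one} below gives the conjectured factor,
although not the conjectured additive term.

Our construction uses two standard devices. One is the reversal of time, which
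turns a broadcast into a reduction; see~\cite{ll} for greedy pipelined
reductions on identical processors. The other is list scheduling~\cite{graham}.
The main new ingredient is a rule under which a group of unsynchronized peers
works without pause and still, in effect, doubles the number of senders of each
part in every upload time of its slowest member.

\subsection{Outlook}

In Section~\ref{s:model} we recall the model, define $\lambda$ and describe the
time-reversed problem. Section~\ref{s:lower} contains the lower bound in
\eqref{e:main}. In Section~\ref{s:upper} we construct the schedules that give
both upper bounds. Section~\ref{s:sharp} shows that the square root is needed,
and Section~\ref{s:disc} lists some open questions.

\section{The Uplink-Sharing Model}\label{s:model}

The file has size $1$. The server is node $0$ and has upload capacity $C_0>0$.
The peers are numbered so that $C_1\ge\dots\ge C_N\ge0$. An upload transfers
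one part from one node to one peer without interruption, and may start only
when the sender holds that part. Concurrent uploads by a node share its
capacity equally. A peer may download from any number of different nodes at
once. We use the following fact.

\begin{lemma}[{\cite[Lemma 1]{mww}}]\label{lem:seq}
There is a schedule of minimal makespan in which no node ever has two uploads
in progress.
\end{lemma}

From now on all schedules are of this kind. We may also assume that no peer
receives a part twice, so that there are exactly $MN$ uploads.

The server must send the whole file, and $N$ copies must be sent in all. Hence
\[
T^*\ge T_F=\max\left\{\frac1{C_0},\frac{N}{C_0+\dots+C_N}\right\},
\]
and $T_F$ is the fluid limit makespan of \cite[Theorem 4]{mww}. We measure time
in \emph{rounds} of length $T_F/M$, without implying any synchronization, and
write $t^*=MT^*/T_F\ge M$. Node $i$ has \emph{speed} $c_i=C_iT_F$ parts per
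round, so that an upload takes it time $1/c_i$. The speeds do not depend on
$M$, and
\begin{equation}\label{e:norm}
c_0\ge1,\qquad c_0+\dots+c_N\ge N,
\end{equation}
with equality in at least one of the two places.

Let $S(i)=c_0+\dots+c_i$. Extend $S$ linearly between consecutive integers, and
as a constant on each side of $[0,N]$. Then $S$ is positive, nondecreasing and
concave on $[0,\infty)$. It follows that $S(2u)\le2S(u)$ for $u\ge0$ and that
$S(u)\ge u$ on $[0,N]$. Define
\begin{equation}\label{e:lambda}
L(x)=\frac1{\ln2}\int_0^x\frac{du}{S(u)},\qquad
\lambda=L(N)=\sum_{i=1}^N\frac1{c_i}\log_2\frac{S(i)}{S(i-1)},
\end{equation}
where a term with $c_i=0$ is read as $1/(S(i)\ln2)$. From $S(u)\ge\max\{1,u\}$
on $[0,N]$ we obtain $\lambda\le\log_2N+2$ and
\begin{equation}\label{e:half}
L(N/2)\ge\lambda-1 .
\end{equation}
For equal capacities all speeds are $1$ and $\lambda=\log_2(N+1)$. If one peer
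instead has speed $\sqrt N$, then $\lambda=\frac12\log_2N+O(1)$.\medskip

It is easier to construct schedules with time running backwards and with the
receivers left unspecified. A \emph{plan} of length $D$ gives each node $i$ a
collection of non-overlapping intervals of length $1/c_i$ in $[0,D]$. These are
its \emph{slots}, and each is labelled with a part. The slots of a peer are
grouped into \emph{runs} of consecutive slots with a common label. When a run
labelled $k$ ends, it issues a \emph{request} for part $k$. The server issues
no requests. The plan is \emph{valid} if, for each $k$,
\begin{enumerate}
\item[(i)] exactly $N$ slots are labelled $k$, and
\item[(ii)] the requests for $k$ can be assigned to distinct slots labelled
$k$, each starting no earlier than its request is issued.
\end{enumerate}
We say that such a slot \emph{serves} its request.

\begin{lemma}\label{lem:reverse}
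A valid plan of length $D$ yields a schedule of makespan at most $D$.
\end{lemma}

\begin{proof}
Fix a part $k$. For each peer that has a run labelled $k$, take its last such
run, and make the peer the receiver of the slot that serves this run's request.
That slot comes after all the peer's own slots labelled $k$, so it belongs to
another node. By (i), the remaining slots labelled $k$ can be matched with the
peers that have no run labelled $k$. Now apply the map $t\mapsto D-t$ and read
slots as uploads. Every peer receives every part, and does so by the time it
starts to upload that part.
\end{proof}

\section{Lower Bound for General Capacities}\label{s:lower}

We first bound the rate at which information can spread from the server.

\begin{lemma}\label{lem:growth}
In any schedule, let $\mathcal U$ be either the set of all uploads or the set
of uploads of one part, and suppose that none of them starts before time $t_0$.
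Let $n(t)$ be the number of peers that have received an upload in $\mathcal U$
by time $t$. Then $L(n(t)/2)\le t-t_0$ for $t\ge t_0$.
\end{lemma}

\begin{proof}
Let $v$ range over the server and these $n(t)$ peers. Let $f_v\in[0,1)$ be the
completed fraction of the upload in $\mathcal U$ that $v$ is making, or $0$ if
there is none. Put
\[
\Psi=\sum_v2^{f_v},\qquad x=(\Psi-1)/2 .
\]
Then $x(t_0)=0$ and $x(t)\ge n(t)/2$. When an upload in $\mathcal U$ ends, its
sender's term falls from $2$ to $1$ and at most one new term, equal to $1$,
appears. Thus $x$ has no upward jumps.

The weights $2^{f_v}/2$ lie in $[0,1]$, and those of the peers sum to at most
$x$. A weighted sum of speeds under these constraints is largest when the
weight is put on the fastest peers. Hence, between jumps,
\[
x'\le\ln2\sum_vc_v2^{f_v}/2\le S(x)\ln2 .
\]
So $L(x(t))$ grows at rate at most $1$.
\end{proof}

\begin{theorem}\label{thm:lower}
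For all $M$, $N$ and upload capacities, $t^*\ge M+\lambda-5/2$.
\end{theorem}

\begin{proof}
By \eqref{e:norm} there are two cases.\medskip

\noindent{\bf Case 1:} $c_0=1$. Some part is not uploaded by the server, and
hence not by anyone, before time $M-1$. Applying Lemma~\ref{lem:growth} to this
part and using \eqref{e:half} gives $t^*\ge M-1+L(N/2)\ge M+\lambda-2$.\medskip

\noindent{\bf Case 2:} $S(N)=N$. Apply Lemma~\ref{lem:growth} to all uploads,
with $t_0=0$, and let $G$ be the inverse function of $L$. The total upload rate
at time $t$ is at most
\[
S(n(t))\le S(2G(t))\le2S(G(t))=2G'(t)/\ln2 .
\]
So at most $N/\ln2$ parts' worth of data is uploaded by the time $t_1=L(N/2)$.
The lemma also gives $t_1\le t^*$. After $t_1$ the total rate is at most $N$,
so $MN\le N/\ln2+N(t^*-t_1)$. By \eqref{e:half},
$t^*\ge M+\lambda-1-1/\ln2>M+\lambda-5/2$.
\end{proof}

The same function $\Psi$ shows that $\lambda$ is, up to a constant, the time
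needed for a single part.

\begin{lemma}\label{lem:one}
If $M=1$ then $\lambda-1\le t^*\le\lambda+3$.
\end{lemma}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:growth} and \eqref{e:half}. For the
upper bound, let every holder upload without pause and let the $i$th upload to
finish go to peer $i$, for $i\le N$. Uploads beyond these $N$ are omitted from
the final schedule. Until peer $N$ has the part, $\Psi$ is continuous and less
than $2N$. The peers holding the part are the fastest ones, and their terms in
$\Psi$ are each at least $1$ and sum to at least $\Psi-2$. Therefore
$\Psi'=\ln2\sum_vc_v2^{f_v}\ge S(\Psi-2)\ln2$. As $\Psi(0)=1$, the time taken
is at most
\[
\frac1{\ln2}\int_{-1}^{2N}\frac{du}{S(u)}\le\lambda+\frac2{\ln2},
\]
by \eqref{e:norm}.
\end{proof}

\section{Centralized Solution for General Capacities}\label{s:upper}

We divide the faster peers into \emph{tiers} according to speed, and put the
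others into a \emph{pool}. In the final schedule a part passes from the server
through the tiers, fastest first, and then to the pool. In the plan, requests
travel in the opposite direction. Times in Sections~\ref{ss:tier}
and~\ref{ss:combine} refer to the plan.

\subsection{Scheduling a single tier}\label{ss:tier}

A tier should use its full capacity, serve nearly all of its own requests, and
leave many slots free for the requests of slower peers. We call a slot
\emph{spare} if it serves no request from its own tier.

\begin{lemma}\label{lem:tier}
Consider $n\ge1$ peers of total speed $s$, each of speed at least $1/p$. Let
$a,u_1,\dots,u_M$ be positive integers, let $U(k)=u_1+\dots+u_k$, and let $h$
be the least nonnegative integer with $2^ha\ge n+1$. The peers can be given
runs, from time $0$ onwards, so that for each $k$:
\begin{enumerate}
\item[(a)] exactly $u_k$ slots are labelled $k$, and they end by time
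$U(k)/s+(h+1)p$;
\item[(b)] these slots serve all but at most $a$ of the peers' requests for $k$;
\item[(c)] for each integer $b$ with $1\le b\le\lceil u_k/2\rceil$, at least
$b$ of these slots are spare and start no earlier than $(U(k)-2b-2n)/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
A peer of speed $c$ takes decisions at times $0,1/c,2/c,\dots$ until it stops.
We process decisions in order of time, and simultaneous ones in any order. For
each part $k$ we keep three counters:
\begin{itemize}
\item $\rho$, the number of its slots still to be started, initially $u_k$;
\item $m$, the number of its \emph{members}, the peers currently in a run
labelled $k$;
\item $\omega$, the number of its requests that have been issued but not served.
\end{itemize}
The \emph{slack} of the part is $z=\rho+a-m-\omega$. The part is \emph{open} if
$\rho\ge1$ and $z\ge2$, and \emph{closed} otherwise. Initially all parts are
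open. At a decision time, a member of a part applies the first of the following
rules that fits.
\begin{enumerate}
\item If $\rho\ge1$ and $\omega\ge1$, it continues its run with a slot that
serves a waiting request.
\item If $\rho\ge1$ and $z\ge1$, it continues its run with a spare slot.
\item Otherwise it ends its run and issues a request.
\end{enumerate}
At time $0$, and immediately after applying rule 3, a peer applies the
remaining rule.
\begin{enumerate}
\item[4.] It joins the lowest-numbered open part, beginning a run with a spare
slot. If no part is open, it stops.
\end{enumerate}

Rules 1 and 3 leave $z$ unchanged, rule 2 lowers it by $1$, and rule 4 lowers
it by $2$. Thus $z\ge0$ throughout, and a closed part stays closed. As long as
$\rho\ge1$, rule 3 is applied only when $\omega=z=0$. So in this period
$\omega\le1$, and $\omega=1$ implies $z=0$. A closed part with $\rho\ge1$
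therefore has $\omega+z\le1$, that is,
\begin{equation}\label{e:closed}
\rho+a\le m+1 .
\end{equation}
In particular, every closed part has $\rho\le m$.\medskip

We prove (a) and (b). While part $k$ is open, no peer stops and every decision
starts a slot with label at most $k$. So the part closes at some time $\tau$. A
peer of speed $c$ takes $\lceil c\tau\rceil$ decisions strictly before $\tau$,
which gives $s\tau\le U(k)$.

Let $\gamma_i$ be the value of $\rho+a$ for part $k$ after all decisions at
times up to $\tau+ip$. Suppose that $\gamma_h>a$. Then \eqref{e:closed} applies
for $i=0,\dots,h$, and $\gamma_0\le n+1$. For $i<h$, the part has at least
$\gamma_{i+1}-1$ members at time $\tau+(i+1)p$. Nobody joins a closed part, so
each of them was a member throughout $(\tau+ip,\tau+(i+1)p]$. Each took a
decision in that interval, and so started a slot labelled $k$. Hence
\[
\gamma_i-\gamma_{i+1}\ge\gamma_{i+1}-1,\qquad\text{that is,}\qquad
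\gamma_{i+1}\le\lceil\gamma_i/2\rceil .
\]
This gives $\gamma_h\le\lceil(n+1)/2^h\rceil\le a$, a contradiction. So all
$u_k$ slots start by time $\tau+hp$, and all runs labelled $k$ end by time
$\tau+(h+1)p$. At that point $\rho=m=0$ and $\omega=a-z\le a$.\medskip

We prove (c). Let $\beta$ be the number of slots labelled $k$ up to and
including the one whose start closes the part. Rule 3 is never applied to an
open part, so these slots are all spare. Just after the closing we have
$u_k-\beta=\rho\le m\le\beta$. Thus $\beta\ge\lceil u_k/2\rceil\ge b$.

Take the last $b$ of these $\beta$ slots, and consider the state just before
the first of them is started, say at time $t$. Parts $1,\dots,k-1$ are closed,
so each has $\rho\le m$. From now until part $k$ closes, its $\rho$ falls by
$b$ and its $m$ rises by at most $b$. So it now has $\rho\le m+2b$. A peer is a
member of at most one part, so at least $U(k)-2b-n$ slots have already been
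started. At most $st+n$ slots can be started by time $t$, and therefore
$t\ge(U(k)-2b-2n)/s$.
\end{proof}

Note that the halving argument makes no assumption about how the decision times
of different peers are interleaved. This is why no peer has to wait.

\subsection{Combining the tiers}\label{ss:combine}

In this subsection we assume that $c_0\ge1$ and $S(N)=N$. Let
$0=i_0<i_1<\dots<i_q\le N$, where $q\ge0$, and put $y_j=S(i_j)$. We call these
indices \emph{admissible} if
\[
y_j\ge\max\{2y_{j-1},8\}\quad\text{and}\quad c_{i_j}\ge1/2
\qquad\text{for }j=1,\dots,q .
\]
In that case we write $p_j=1/c_{i_j}$ for $1\le j\le q$.

\begin{lemma}\label{lem:combine}
For admissible indices, let $R=\lceil8N/y_q\rceil$ if $q\ge1$, and
$R=\lceil N/\lfloor c_0\rfloor\rceil$ if $q=0$. There is a valid plan of length
at most
\begin{equation}\label{e:combine}
M+3R+5+\sum_{j=1}^qp_j\left(\log_2\frac{y_j}{y_{j-1}}+14\right).
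\end{equation}
\end{lemma}

\begin{proof}
Tier $0$ is the server, with speed $s_0=y_0$. For $j\ge1$, tier $j$ consists of
the $n_j$ peers $i_{j-1}+1,\dots,i_j$. Its total speed $s_j=y_j-y_{j-1}$
satisfies $s_j\ge y_j/2\ge4$ and $n_j\le s_jp_j$. The remaining peers form the
pool, of total speed $\sigma=N-y_q$. Put $p_{q+1}=2$ and
\[
b_0=\lfloor c_0\rfloor,\qquad b_j=\lceil s_jp_{j+1}/8\rceil\quad(1\le j\le q).
\]
Then $Rb_q\ge N$. For each part, tier $j$ will serve up to $b_j$ requests from
tier $j+1$, or from the pool if $j=q$.\medskip

\noindent\emph{Numbers of slots.} For $0\le k\le M$ define
\[
P(k)=\lfloor\max\{0,\sigma k-Ry_q\}\rfloor,\qquad V_q(k)=Nk-P(k),\qquad
V_j(k)=\lfloor ky_j\rfloor\quad(0\le j<q).
\]
Let $U_j=V_j-V_{j-1}$, with $V_{-1}=0$. To parts $1,\dots,k$ together, the pool
will give $P(k)$ slots and tier $j$ will give $U_j(k)$ slots. Each part then
has exactly $N$ slots.

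The increments of $P$ lie between $0$ and $\lceil\sigma\rceil$. So the
increments of $V_j$ are at least $\lfloor y_j\rfloor$ for $0\le j\le q$. For
$j<q$ they are also at most $\lceil y_j\rceil$. Thus the server gives each part
at least $b_0$ slots, and tier $j\ge1$ gives it a number
$u>s_j-2\ge s_j/2$ of slots. As $p_{j+1}\le2$, we have
$b_j\le\lceil u/2\rceil$. Moreover $0\le V_q(k)-ky_q\le Ry_q+1\le(2R+1)s_q$, so
\begin{equation}\label{e:quota}
k-\frac1{s_j}\le\frac{U_j(k)}{s_j}\le k+\frac1{s_j}+e_j\qquad(0\le j\le q),
\end{equation}
where $e_q=2R+1$ and $e_j=0$ for $j<q$.\medskip

\noindent\emph{The pool.} Divide the pool's slots for each part into at most
$b_q$ runs of at most $R$ slots. Take the runs in increasing order of label.
Append each to the slots of that pool peer on which it would end earliest, each
peer working without gaps from time $0$. Suppose that a run labelled $k$ ends
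at time $x$, and that pool peer $v$ had $l_v$ slots before this run was placed.
Then $c_vx\le l_v+R$ for all $v$. Since $P(k)\ge1$, we have $\sigma>0$, and
summing over $v$ gives
\[
\sigma x\le P(k)+NR\le\sigma k-Ry_q+NR=\sigma(k+R).
\]
So the pool issues at most $b_q$ requests for part $k$, all by time
$\theta_q+k$, where $\theta_q=R$.\medskip

\noindent\emph{The tiers.} For $j=q,\dots,1$ in turn, suppose that for each $k$
at most $b_j$ requests are unserved, all issued by time $\theta_j+k$. Apply
Lemma~\ref{lem:tier} to tier $j$ with $U=U_j$, $p=p_j$ and $a=b_{j-1}$, and
write $h_j$ for the resulting $h$. Delay all the slots of this tier by
$\theta_j+(2b_j+2n_j+1)/s_j$. By (c) and \eqref{e:quota}, the tier has $b_j$
spare slots labelled $k$ that start no earlier than $\theta_j+k$. We use these
to serve the outstanding requests. By (a), (b) and \eqref{e:quota}, it leaves
at most $b_{j-1}$ requests for $k$ unserved, and its runs labelled $k$ end by
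time $\theta_{j-1}+k$, where
\[
\theta_{j-1}=\theta_j+\frac{2b_j+2n_j+2}{s_j}+e_j+(h_j+1)p_j .
\]
The fraction is at most $p_{j+1}/4+(2n_j+4)/s_j\le p_{j+1}/4+6p_j$. We also
have $n_j+1\le2y_jp_j$ and $b_{j-1}\ge y_{j-1}p_j/16$, the latter for $j=1$
because $b_0\ge y_0/2$ and $p_1\le2$. Hence $h_j\le\log_2(y_j/y_{j-1})+6$, and
\begin{equation}\label{e:theta}
\theta_{j-1}-\theta_j\le
p_j\left(\log_2\frac{y_j}{y_{j-1}}+13\right)+\frac{p_{j+1}}4+e_j .
\end{equation}

\noindent\emph{The server.} Place the server's slots consecutively from time
$\theta_0+2$, in increasing order of label. By \eqref{e:quota} and $s_0\ge1$,
those labelled $k$ start no earlier than $\theta_0+k$. So they can serve the
remaining requests, and the plan is valid. Every slot ends by time
$\theta_0+M+3+e_0$. Now sum \eqref{e:theta}, using $\theta_q=R$,
$e_0+\dots+e_q=2R+1$ and $p_{q+1}=2$, to obtain \eqref{e:combine}.
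\end{proof}

\subsection{The minimal makespan}

It remains to choose the tiers. Each tier has an overhead, which favours having
few of them. On the other hand, a tier is charged at the speed of its slowest
member, which favours having many. Balancing these costs gives the square root
in our main result.

\begin{theorem}\label{thm:main}
In the uplink-sharing model, for all $M$, $N$ and upload capacities, the
minimal makespan in rounds satisfies
\begin{equation}\label{e:up1}
M+\lambda-\tfrac52\le t^*\le M+\lambda+24\sqrt\lambda+300
\end{equation}
and
\begin{equation}\label{e:up2}
t^*\le M+\log_2N+115 .
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bounds we first
arrange that $S(N)=N$. If $S(N)>N$ then $c_0=1$, and we slow down the peers so
that each $S(i)$ becomes $\min\{S(i),N\}$. The speeds remain in order, and a
schedule for the reduced speeds can be carried out at the true speeds with the
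same starting times. On every interval $[i-1,i]$ except at most one, the new
function $S$ equals either the old one or $N$. On the exceptional interval it
is at least $1$. So the new value $\lambda'$ of \eqref{e:lambda} satisfies
$\lambda'\le\lambda+2/\ln2<\lambda+3$. From now on $S$ and $c_i$ refer to the
new speeds, with $\lambda'=\lambda$ if no change was needed.

Let $\bar y=\max\{c_0,4\}\le4c_0$. If $\bar y\ge N/4$, use
Lemma~\ref{lem:combine} with $q=0$. Then $R\le16$, and Lemma~\ref{lem:reverse}
gives $t^*\le M+53$. So assume that $\bar y<N/4$. Let $i^*$ be the first index
with $S(i^*)\ge N/2$. Peers $i^*,\dots,N$ have total speed greater than $N/2$,
so $c_{i^*}>1/2$.\medskip

\noindent\emph{Proof of \eqref{e:up1}.} Fix $0<\delta\le1$. For $j=1,2,\dots$
put $g_j=2\max\{y_{j-1},4\}$, and let $l_j$ be the first index with
$S(l_j)\ge g_j$. Let $i_j$ be the last index not exceeding $i^*$ for which
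$c_{i_j}\ge c_{l_j}/(1+\delta)$. Stop at the first $j=q$ with $y_j\ge N/4$. At
each step $g_j<N/2$, so $i_{j-1}<l_j\le i_j\le i^*$. The indices are
admissible, and $R\le32$.

For $j<q$ we have $i_j<i^*$, and hence
$c_{l_{j+1}}\le c_{i_j+1}<c_{l_j}/(1+\delta)$. Summing a geometric series whose
largest term is at most $2$,
\[
\sum_{j=1}^qp_j\le(1+\delta)\sum_{j=1}^q\frac1{c_{l_j}}
\le\frac{2(1+\delta)^2}{\delta}\le\frac8\delta .
\]
On the subinterval of $[i_{j-1},i_j]$ where $S\ge g_j$, the slope of $S$ is at
most $c_{l_j}$. So this subinterval contributes at least
$\log_2(y_j/g_j)/c_{l_j}$ to $\lambda'$, and
\[
\sum_{j=1}^qp_j\log_2\frac{y_j}{g_j}\le(1+\delta)\lambda' .
\]
Finally, $\log_2(g_j/y_{j-1})\le3$. Thus \eqref{e:combine} is at most
\[
M+101+(1+\delta)\lambda'+136/\delta .
\]
Let $\delta_0=\min\{1,12/\sqrt{\lambda'}\}$ and choose a rational
$\delta\in[0.99\,\delta_0,\delta_0]$. Then $\delta\lambda'\le12\sqrt{\lambda'}$
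and $136/\delta\le138+12\sqrt{\lambda'}$. Hence
$t^*\le M+\lambda'+24\sqrt{\lambda'}+239$, and \eqref{e:up1} follows from
$\lambda'<\lambda+3$.\medskip

\noindent\emph{Proof of \eqref{e:up2}.} Here two tiers suffice. Let $i^+$ be
the number of peers of speed at least $1$, and let $y^+=S(i^+)$.\medskip

\noindent{\bf Case 1:} $y^+\ge\max\{2\bar y,N/4\}$. Take $q=1$ and $i_1=i^+$.
Then $p_1\le1$ and $R\le32$, so \eqref{e:combine} is at most
$M+\log_2N+115$.\medskip

\noindent{\bf Case 2:} $y^+<\max\{2\bar y,N/4\}$. Then $y^+<N/2$, so
$c_{i^*}=1-\varepsilon$ with $0<\varepsilon<1/2$. The peers $i^*,\dots,N$
number more than $N/2$ and have speeds at most $1-\varepsilon$. Adding up all
the speeds gives $N\le y^++N-\varepsilon N/2$, so $y^+\ge\varepsilon N/2$.

If $y^+\ge2\bar y$, then $y^+<N/4$ and we take $q=2$, $i_1=i^+$, $i_2=i^*$.
Otherwise $c_0>y^+/8$ and we take $q=1$, $i_1=i^*$. Either way the indices are
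admissible, $R\le16$ and $y_q/y_{q-1}\le16/\varepsilon$. Also
$p_q\le1+2\varepsilon\le2$, and $p_1\le1$ if $q=2$. So the sum in
\eqref{e:combine} is at most
\[
\log_2N+2\varepsilon\log_2(16/\varepsilon)+42\le\log_2N+47,
\]
and $t^*\le M+\log_2N+100$.
\end{proof}

Multiplying by the length $T_F/M$ of a round gives \eqref{e:main}. The proof is
constructive, so it also gives an approximation algorithm.

\begin{corollary}
For rational upload capacities, a schedule of makespan at most
$(1+O(M^{-1/2}))\,T^*$ can be computed in time polynomial in $M$ and the size
of the input. The implied constant is independent of $N$ and of the capacities.
\end{corollary}

\begin{proof}
Choosing $\delta$ requires only a rough approximation of $\lambda'$. The
construction then places $MN$ slots, each by comparing polynomially many
rational numbers of polynomial size. By \eqref{e:up1}, the schedule exceeds the
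optimum by at most $24\sqrt\lambda+303$ rounds. Since $t^*\ge1$,
Theorem~\ref{thm:lower} gives $t^*\ge\frac27(M+\lambda)$. The claim follows
from $M+\lambda\ge\max\{M,2\sqrt{M\lambda}\}$.
\end{proof}

\section{Sharpness of the Error Term}\label{s:sharp}

With equal capacities, $M$ parts take exactly $M-1$ rounds longer than one
part. One might expect this to hold in general up to a constant, which by
Lemma~\ref{lem:one} would mean that $t^*=M+\lambda+O(1)$. We show that this is
false. When there is no spare capacity, peers can hardly ever pause. If their
speeds are incommensurable, they must then eventually drift into an
unfavourable timing relative to one another.

\begin{theorem}\label{thm:sharp}
There are instances, with real upload capacities and with $\lambda$ arbitrarily
large, in which
\[
t^*\ge M+\lambda+\tfrac17\sqrt\lambda
\]
for all sufficiently large $M$. In these instances $\lambda\ge\frac13\log_2N$.
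\end{theorem}

\begin{proof}
Let $K$ be a large integer and $\eta=1/20$. For $j=1,\dots,K$ put
\[
d_j=3K-j,\qquad E_j=d_1+\dots+d_j,\qquad x_j=(d_j+\tfrac12)/K ,
\]
and let $E_0=0$ and $N=8K^42^{E_K}$. The server has speed $1$. \emph{Block} $j$
consists of $2^{E_j}$ peers with speeds in $[x_j,x_j+\eta/K]\subset(2,3)$. We
choose the speeds of all the block peers to be linearly independent over the
rationals. Let $Y_j$ be the total speed of the server and blocks $1,\dots,j$,
so that $2^{E_j}\le Y_j\le6\cdot2^{E_j}$. The remaining peers are given the
common speed, lying in $[1/2,1)$, that makes $S(N)=N$. Taking these speeds as
capacities gives $T_F=1$, so they are correctly normalized. No speed exceeds
$3$, so $\lambda\ge\frac13\log_2N$ by \eqref{e:lambda}.\medskip

\noindent\emph{An upper bound on $\lambda$.} Write $\log_2Y_j=E_j+r_j$, where
$r_0=0$ and $0\le r_j\le3$. By \eqref{e:lambda},
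\[
\lambda\le\sum_{j=1}^K\frac{d_j+r_j-r_{j-1}}{x_j}+2\log_2\frac N{Y_K}.
\]
Since $1/x_j$ increases with $j$, summation by parts gives
$\sum_j(r_j-r_{j-1})/x_j\le r_K/x_K\le3/2$. Also
$d_j/x_j=K-1/(2x_j)\le K-1/6$. So for large $K$,
\[
\lambda\le K^2-K/6+3/2+2\log_2(8K^4)\le K^2-K/7-3 .
\]
As $K\ge\sqrt\lambda$, it suffices to show that $t^*\ge M+K^2-3$ for large
$M$.\medskip

\noindent\emph{Finding an unfavourable time.} Kronecker's theorem
\cite[Chapter XXIII]{hw} states that if finitely many reals $c_v$ are linearly
independent over the rationals, then the points $(c_vt)_v$, $t\ge0$, are dense
modulo $1$. We apply it to the block peers. By compactness there is a $W$,
independent of $M$, such that the points with $0\le t\le W$ come within $\eta$
of any given point of the torus in every coordinate.

Take an optimal schedule, and let $w_v(t)$ be the amount, in parts, that $v$
has uploaded by time $t$. This is an integer whenever $v$ starts or ends an
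upload. By \eqref{e:up2}, the total unused capacity is
$N(t^*-M)\le N(\log_2N+115)$. So if $M$ is large enough, $[0,M]$ contains an
interval $[t',t'+W+K^2]$ in which the total unused capacity is at most $\eta$.
Choose $t_0\in[t',t'+W]$ such that, with $t_j=t_0+jK$, the number
\[
w_v(t')+c_v(t_{j-1}-t')
\]
is within $\eta$ of $1/4$ modulo $1$, for every $j$ and every $v$ in block $j$.
Write $\bar x_j=x_j+\eta/K$. Each $v$ in block $j$ then has an integer $k_v$
such that
\begin{equation}\label{e:phase}
\left|w_v(t_{j-1}+s)-k_v-\tfrac14-\bar x_js\right|\le3\eta
\qquad(0\le s\le K).
\end{equation}
The three errors come from the choice of $t_0$, from unused capacity, and from
replacing $c_v$ by $\bar x_j$.\medskip

\noindent\emph{Chains of uploads.} Fix $j$, and call a peer \emph{slow} if it
is not in blocks $1,\dots,j-1$. Slow peers have speed at most $\bar x_j$. A
\emph{chain} is a sequence of uploads by slow peers, each starting no earlier
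than the previous one ends. We claim that a chain lying within $[t_{j-1},t_j]$
has at most $d_j-1$ members.

If no member is sent by block $j$, then all the senders have speed at most
$(d_j-\frac12+\eta)/K$, and the claim follows. Otherwise, suppose that $v$ in
block $j$ sends a member during $[t_{j-1}+s',t_{j-1}+s'']$, and that $w_v-k_v$
rises from $m$ to $m+1$ in this interval. By \eqref{e:phase},
\[
\bar x_js'\le m-\tfrac14+3\eta<m,\qquad
\bar x_j(K-s'')\le d_j-m-\tfrac14+4\eta<d_j-m .
\]
So at most $m-1$ members precede this one and at most $d_j-m-1$ follow it,
which proves the claim. Consequently a chain whose members all end in
$(t_{j-1},t_j]$ has at most $d_j$ members.\medskip

\noindent\emph{The spread of a new part.} Call a part \emph{new} if no peer
holds it at time $t_0$. Fix a new part, and let $\nu_j$ be the number of peers
holding it at time $t_j$. Let $H_0$ be the set of peers that hold it at time
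$t_{j-1}$, or receive it during $(t_{j-1},t_j]$ from the server or from blocks
$1,\dots,j-1$. There are at most $2\cdot2^{E_{j-1}}$ such senders, and each
completes at most $3K$ uploads in this interval. Hence
$|H_0|\le\nu_{j-1}+6K2^{E_{j-1}}$.

Consider the uploads of this part by slow peers that end in $(t_{j-1},t_j]$.
The \emph{rank} of one of them is the greatest length of a chain of such
uploads that finishes with it. Ranks are at most $d_j$. Let $H_r$ consist of
$H_0$ and the receivers of uploads of rank at most $r$. The sender of an upload
of rank $r$ lies in $H_{r-1}$, and no peer sends two uploads of the same rank.
So $|H_r|\le2|H_{r-1}|$, and
\[
\nu_j\le2^{d_j}\left(\nu_{j-1}+6K2^{E_{j-1}}\right).
\]
As $\nu_0=0$, induction gives $\nu_K\le6K^22^{E_K}\le N/K^2$.\medskip

\noindent\emph{Counting uploads.} The server has speed $1$. So at most $t_0$
parts are not new, and these account for at most $Nt_0$ uploads. For the same
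reason, at most $K^2$ new parts reach any peer by time $t_K$, so at most $N$
uploads of new parts are complete by then. At most $N+1$ uploads are in
progress. Thus the amount uploaded by time $t_K$ is at most $N(t_0+3)$. Since
$t_K\le M\le t^*$ and the total speed is $N$,
\[
MN\le N(t_0+3)+N(t^*-t_K),
\]
which gives $t^*\ge M+K^2-3$.
\end{proof}

\section{Discussion}\label{s:disc}

For arbitrary upload capacities, the minimal makespan is the fluid makespan
plus $\lambda$ rounds, with an error of $O(1+\sqrt\lambda)$ rounds. As a bound
valid for all $M$, this error has the right order. The cost of having
indivisible parts is never more than a constant number of rounds above its
value for equal capacities. For equal capacities themselves, the exact formula
\eqref{e:mww} remains the more precise statement.

It would be interesting to know the best constant in \eqref{e:up2}. Also, the
proof of Theorem~\ref{thm:sharp} needs $M$ to be extremely large compared with
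$N$. It leaves open the size of the error when $M$ is, say, polynomial in $N$.

Our schedules are centralized, and they may ask a peer to download several
parts at once. With equal capacities, limiting download rates to the common
upload capacity costs nothing \cite[Theorem 3]{mww}. We have not proved an
analogue for unequal capacities. Finally, the fluid solution of~\cite{mww}
allows every user to have a file of its own, and a version of
Theorem~\ref{thm:main} for that setting would be of interest.

\end{document}
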